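# A Short Proof of the Composition Theorem for Quantum Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The composition theorem stated by Zhou and Ying says that when differentially private quantum operations are run independently on product inputs, the parameters $\varepsilon$ and $\delta$ both add, even if the outputs are measured jointly. The original argument has a gap for $\delta>0$. Nuradha, Bhalerao, Hirche, Wilde and Xu recently proved the theorem by decomposing pairs of positive matrices into suitable rank-one pairs. This paper gives a shorter, self-contained proof that uses one isometry and a difference of two squares. It reaches the same sharp bound $1-\prod_i(1-\delta_i)$, treats any finite number of operations at once, and applies in finite and infinite dimension alike.**

## I. Introduction

Differential privacy [1] owes much of its usefulness to composition. If an $(\varepsilon_1,\delta_1)$-private and an $(\varepsilon_2,\delta_2)$-private algorithm are run independently, then releasing both answers is $(\varepsilon_1+\varepsilon_2,\delta_1+\delta_2)$-private [2]. Zhou and Ying [3] defined differential privacy for quantum operations and stated the same rule for them, on product inputs [3, Theorem 5]. The new difficulty is that the adversary may measure the two outputs together.

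The classical proof takes the pointwise minimum of one output distribution and $e^{\varepsilon}$ times the other. This common part has mass at least $1-\delta$, and a product of common parts is a common part of the products. For density operators, the natural common part need not be positive, and inequalities between non-positive operators do not survive tensor products. Hirche, Rouzé and Stilck França [4] observed that the proof in [3] breaks down over such a loss of positivity. They proved a weaker rule, with $\min\{\delta_1+e^{\varepsilon_1}\delta_2,\ \delta_2+e^{\varepsilon_2}\delta_1\}$ in place of $\delta_1+\delta_2$.

The full statement was established in 2026 by Nuradha, Bhalerao, Hirche, Wilde and Xu [5], who work in finite dimension and obtain the sharper parameter $1-(1-\delta_1)(1-\delta_2)$. Theirs is the only earlier complete proof that we know of.

**Contributions of the paper:** We give a simpler proof of this theorem. The idea is to look for the common part among *square roots*. Given positive trace-class operators $A$ and $B$, we construct operators $a,b,c$ with
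$$A=a^\dagger a,\qquad B=b^\dagger b,\qquad a^\dagger c=c^\dagger b,$$
where $c$ plays the role of the common part. These are equalities, so they pass to tensor products, and they imply
$$A-B=(a-c)^\dagger(a-c)-(b-c)^\dagger(b-c).$$
Dropping the second square gives the theorem. The statement and its sharp form belong to [3] and [5], and our contribution is the proof. No result of either paper is used in it.

**Organisation of the paper:** Section II fixes the definitions. Section III contains the theorem, its complete proof and a one-qubit example. Section IV compares the proof with that of [5] and discusses related work.

## II. Basic Definitions

### A. Operators and Measurements

Hilbert spaces may have finite or infinite dimension. A *state* is a positive operator of trace one. An operator $x:\mathcal H\to\mathcal K$ is *Hilbert–Schmidt* if $\mathrm{Tr}[x^\dagger x]<\infty$, and $\mathrm{Tr}[x^\dagger y]$ is an inner product on such operators. In finite dimension, the words "trace-class" and "Hilbert–Schmidt" can be ignored.

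By the spectral theorem, a Hermitian trace-class operator $X$ splits into positive operators with orthogonal supports:
$$X=X_+-X_-,\qquad \sqrt{X_-}\sqrt{X_+}=0.$$
If $\Pi$ projects onto the support of $X_+$, then
$$\mathrm{Tr}[\Pi X]=\mathrm{Tr}[X_+]. \tag{1}$$

A *test* is an operator $M$ with $0\le M\le I$. The probability that a POVM performed on $\rho$ gives an outcome in a set $S$ is $\mathrm{Tr}[M\rho]$, where the test $M$ is the sum of the POVM elements indexed by $S$. Every test arises in this way, from the POVM $\{M,I-M\}$.

### B. Quantum Differential Privacy

We assume that some pairs of input states are declared *adjacent*. In [3] these are the pairs within a fixed trace distance, but the choice plays no role here.

**Definition 1** (Quantum Differential Privacy [3])**.** *A quantum operation $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if, for all adjacent inputs $\omega,\omega'$ and all tests $M$,*
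$$\mathrm{Tr}[M\mathcal M(\omega)]\le e^{\varepsilon}\,\mathrm{Tr}[M\mathcal M(\omega')]+\delta. \tag{2}$$

For $\delta\ge1$ the condition always holds, so nothing is lost by taking $\delta\le 1$ in hypotheses.

**Definition 2** (Combination [3])**.** *The combination of independent quantum operations $\mathcal M_1,\dots,\mathcal M_k$ acts on product inputs by*
$$\mathcal M_{[k]}(\omega_1,\dots,\omega_k)=\bigotimes_{i=1}^k\mathcal M_i(\omega_i).$$
*Two such inputs are adjacent if their $i$th components are adjacent for every $i$.*

Privacy of $\mathcal M_{[k]}$ requires (2) for every test on the joint output, including entangled ones.

## III. Composition Theorem

**Theorem 1.** *For $i=1,\dots,k$, let $\mathcal M_i$ be $(\varepsilon_i,\delta_i)$-differentially private, where $\varepsilon_i\ge0$ and $0\le\delta_i\le1$. Then their combination $\mathcal M_{[k]}$, on adjacent product inputs as in Definition 2, is $(\varepsilon,\delta)$-differentially private with*
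$$\varepsilon=\sum_{i=1}^k\varepsilon_i,\qquad \delta=1-\prod_{i=1}^k(1-\delta_i)\le\sum_{i=1}^k\delta_i .$$

This contains Theorems 4 and 5 and Corollaries 1 and 2 of [3], as well as Theorem 4.2 of [5]. We first construct the common part of a single pair of operators.

**Lemma 1.** *Let $A,B$ be positive trace-class operators on $\mathcal H$, and put*
$$m(A,B)=\mathrm{Tr}[A]-\mathrm{Tr}[(A-B)_+].$$
*There are a Hilbert space $\mathcal K$ and Hilbert–Schmidt operators $a,b,c:\mathcal H\to\mathcal K$ such that*
$$a^\dagger a=A,\qquad b^\dagger b=B,\qquad a^\dagger c=c^\dagger b, \tag{3}$$
$$\mathrm{Tr}[a^\dagger c]=\mathrm{Tr}[c^\dagger c]=m(A,B). \tag{4}$$

*Proof.* Let $P=(A-B)_+$ and $N=(A-B)_-$. Since $B+P=A+N$, the rule
$$(\sqrt B\,v,\ \sqrt P\,v)\longmapsto(\sqrt A\,v,\ \sqrt N\,v),\qquad v\in\mathcal H,$$
preserves norms, and so defines a linear isometry between two subspaces of $\mathcal H\oplus\mathcal H$. Extend it to an isometry $U$ from $\mathcal H\oplus\mathcal H$ into a space $\mathcal K\supseteq\mathcal H\oplus\mathcal H$. (Extend by continuity, and send the orthogonal complement of the domain to a new copy of itself.) Define
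$$av=(\sqrt A\,v,0),\quad qv=(0,\sqrt N\,v),\quad bv=U(\sqrt B\,v,0),\quad pv=U(0,\sqrt P\,v).$$
Then $a^\dagger a=A$, $b^\dagger b=B$, $p^\dagger p=P$, and
$$a+q=b+p,\qquad a^\dagger q=0,\qquad p^\dagger b=0,\qquad qp^\dagger=0,$$
the last because $\sqrt N\sqrt P=0$.

Set $c=a-p=b-q$. We obtain (3) from
$$a^\dagger c=a^\dagger(b-q)=a^\dagger b=(a-p)^\dagger b=c^\dagger b.$$
Moreover, $\mathrm{Tr}[p^\dagger c]=\mathrm{Tr}[p^\dagger b]-\mathrm{Tr}[qp^\dagger]=0$. Hence $a=c+p$ is an orthogonal sum for the Hilbert–Schmidt inner product, and
$$\mathrm{Tr}[a^\dagger c]=\mathrm{Tr}[c^\dagger c]=\mathrm{Tr}[a^\dagger a]-\mathrm{Tr}[p^\dagger p]=m(A,B).\qquad\square$$

It remains to take tensor products.

*Proof of Theorem 1.* Fix two adjacent product inputs, and let $\rho_i,\sigma_i$ be the corresponding outputs of $\mathcal M_i$. Put $A_i=\rho_i$, $B_i=e^{\varepsilon_i}\sigma_i$ and $m_i=m(A_i,B_i)$. By (1) and (2), $\mathrm{Tr}[(A_i-B_i)_+]\le\delta_i$, so $m_i\ge1-\delta_i\ge0$.

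Take $a_i,b_i,c_i$ from Lemma 1, and let
$$a=\bigotimes_i a_i,\qquad b=\bigotimes_i b_i,\qquad c=\bigotimes_i c_i .$$
Multiplying factor by factor gives $a^\dagger c=c^\dagger b$ and $\mathrm{Tr}[a^\dagger c]=\mathrm{Tr}[c^\dagger c]=\prod_i m_i$. Taking adjoints gives $c^\dagger a=b^\dagger c$. The cross terms therefore cancel in
$$(a-c)^\dagger(a-c)-(b-c)^\dagger(b-c)=a^\dagger a-b^\dagger b=\bigotimes_iA_i-\bigotimes_iB_i .$$
Both squares on the left are positive. So, for every test $M$ on the joint output,
$$\mathrm{Tr}\Big[M\Big(\bigotimes_iA_i-\bigotimes_iB_i\Big)\Big]\le\mathrm{Tr}[(a-c)^\dagger(a-c)]=\prod_i\mathrm{Tr}[A_i]-\prod_i m_i. \tag{5}$$
The left side is $\mathrm{Tr}[M\bigotimes_i\rho_i]-e^{\varepsilon}\,\mathrm{Tr}[M\bigotimes_i\sigma_i]$. The right side is at most $1-\prod_i(1-\delta_i)$, which is at most $\sum_i\delta_i$ by the union bound. $\square$

The quantity $m(A,B)$ is called the noncommutative minimum in [5]. Its super-multiplicativity [5, Theorem 3.6] follows from the same computation.

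**Corollary 1.** *For positive trace-class operators $A_i,B_i$ on $\mathcal H_i$, $i=1,\dots,k$,*
$$m\Big(\bigotimes_iA_i,\bigotimes_iB_i\Big)\ge\prod_i m(A_i,B_i).$$

*Proof.* The derivation of (5) used only Lemma 1, so (5) holds for all such $A_i,B_i$. Choose $M$ to be the projection in (1) for $X=\bigotimes_iA_i-\bigotimes_iB_i$. $\square$

### A. An Illustrative Example

The following example is not needed for the proof, but it shows what is gained by passing to square roots. Let
$$\rho=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad \sigma=\frac1{17}\begin{pmatrix}1&4\\4&16\end{pmatrix},\qquad e^\varepsilon=\frac{17}8 .$$
Then $\rho-e^\varepsilon\sigma=\mathrm{diag}(3/8,-3/2)$. Thus $\mathrm{Tr}[M\rho]\le e^\varepsilon\mathrm{Tr}[M\sigma]+\delta$ for all tests $M$, with $\delta=3/8$.

The classical argument asks for a positive operator of trace $5/8$ lying below both $\rho$ and $e^\varepsilon\sigma$. Since $\rho$ and $\sigma$ are distinct pure states, the only positive operator below both is zero. Similarly, Lemma 1 of [3] asks for a state $\varrho\le e^\varepsilon\sigma$ within trace distance $\delta$ of $\rho$. The only candidate is $\varrho=\sigma$, whose distance from $\rho$ is $3/\sqrt{34}>3/8$. So the gap noted in [4] cannot be closed by a better proof of that lemma.

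A common part in our sense does exist. For $A=\rho$ and $B=e^\varepsilon\sigma$, take
$$a=\frac1{\sqrt{32}}\begin{pmatrix}4&4\\0&0\end{pmatrix},\quad b=\frac1{\sqrt{32}}\begin{pmatrix}1&4\\ \sqrt3&4\sqrt3\end{pmatrix},\quad c=\frac1{\sqrt{32}}\begin{pmatrix}1&4\\ \sqrt3&0\end{pmatrix}.$$
Then $a^\dagger a=A$, $b^\dagger b=B$, and
$$a^\dagger c=c^\dagger b=\frac18\begin{pmatrix}1&4\\1&4\end{pmatrix},\qquad \mathrm{Tr}[a^\dagger c]=\mathrm{Tr}[c^\dagger c]=\frac58=1-\delta.$$

## IV. Discussions and Conclusion

The classical proof of composition multiplies common parts. We have shown that this plan also works for quantum operations, once the common part is described by the equalities (3) and (4).

### A. Comparison with the Earlier Proof

The proof in [5] has three ingredients.

1) Every pair of positive matrices is written as a sum of pairs of rank at most one, in such a way that $m$ is exactly additive (Lemma 3.5 and Appendix B there). To do this, one normalises by $(A+B)^{1/2}$ on its support and removes a common positive part, leaving ranges that meet only in zero. The remainder is then split into rank-one pairs compatible with the spectral subspaces of $A-B$.

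2) Super-multiplicativity is proved for rank-one pairs through a scalar inequality (Lemma 3.4 and Appendix A).

3) The pieces are reassembled by super-additivity of $m$ (Lemma 3.3), and induction gives the case of $k$ factors.

The proof in Section III needs no rank-one decomposition, no separate rank-one case and no operator inverse. Lemma 1 consists entirely of identities. The only estimate involving the joint measurement is $0\le\mathrm{Tr}[Mx^\dagger x]\le\mathrm{Tr}[x^\dagger x]$, and ranks and dimensions never enter.

The decomposition in [5] does give more than the composition theorem. That paper also obtains conditions for strict inequality and refined Chernoff asymptotics, which we do not reprove.

### B. Related Work

The parameter $1-\prod_i(1-\delta_i)$ appears in the optimal classical composition theorem of Kairouz, Oh and Viswanath [6]. At $\varepsilon=\sum_i\varepsilon_i$ it cannot be improved, even for classical mechanisms [5, Remark 4.3]. The formulation of quantum differential privacy through $\mathrm{Tr}[(\rho-e^\varepsilon\sigma)_+]$ is from [4], and the projection in (1) is Helstrom's test [7]. Alabi and Nuradha [8] pointed out that the rule was not known for arbitrary joint measurements. They also showed that it fails for general correlated implementations of the operations, so the independence assumption cannot simply be dropped.

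The tools behind Lemma 1 are standard. Obtaining an isometry from an equality $x^\dagger x=y^\dagger y$ is the argument behind the polar decomposition, Douglas's lemma [9] and the unitary freedom of ensembles [10]. The choice of $c$ was suggested by the algebra of two projections (see, for example, [11]). If $E$ and $F$ project onto the closures of the ranges of $a$ and $b$, and $u=a+q$, then
$$a=Eu,\qquad b=Fu,\qquad c=(E+F-I)u.$$
In these terms, $a^\dagger c=c^\dagger b$ comes from the familiar relation $E(E+F-I)=(E+F-I)F$.

### C. Topics for Future Research

We have treated only basic composition, in which the $\varepsilon_i$ add. The advanced composition theorem of [3, Theorem 6] is a separate statement, in which the adversary measures after each round and the problem becomes classical. Our proof uses the privacy inequality in one direction at a time. It would be interesting to know whether a factorisation using both directions together can give the whole trade-off between $\varepsilon$ and $\delta$ in [6] against joint measurements.
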